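# Failure probabilities of learning curves for Gaussian process regression with power-law priors and targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Banerjee and Montúfar derived power laws for the stochastic complexity, the Bayesian generalization error and the mean squared error of Gaussian process regression (GPR). These are stated with probability $1-n^{-q}$ over the $n$ inputs, for $q$ below an explicit bound. We determine the best confidence that their assumptions allow. For rough targets the worst-case failure probability is polynomial, and we find it up to a constant factor. For all other targets it is $\exp(-n^{\gamma+o(1)})$, and we find $\gamma$. Explicit kernels and targets give the matching lower bounds. In several regimes the bounds are attained by the arc-cosine kernel on the circle.

## 1 Introduction

A learning curve predicts the error of a method from the size of its training set. The actual error also depends on where the inputs happen to fall, so the prediction comes with a failure probability. We study how small this probability can be made for GPR with a power-law prior and target. We first discuss earlier work and then list our results.

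**Power-law learning curves.** Spectral formulas for learning curves were developed by Sollich and Halees (2002) and, under Gaussian design, by Cui et al. (2021). Jin, Banerjee and Montúfar (2021), henceforth JBM, state such formulas with relative error $o(1)$, allowing the eigenfunctions to grow polynomially. Li et al. (2023) obtain exact orders in probability for kernel ridge regression (KRR) under an embedding condition. They also report a gap in the argument of JBM. Our proofs do not use the asymptotic theorems of JBM.

**Confidence in kernel regression.** Fischer and Steinwart (2020) prove upper bounds with exponential confidence for bounded targets, with constants that grow with the confidence. Zhang et al. (2023) treat unbounded targets at a fixed confidence level, using an $L^r$ embedding of which we use a variant. The bias bounds of Barzilai and Shamir (2023) and Cheng et al. (2024) lose a factor $1/\delta$ at confidence $1-\delta$. Misiakiewicz and Saeed (2024) control the relative error under concentration hypotheses on the eigenfunctions and the target. These results leave the true failure probability undetermined.

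**Large deviations of the risk.** Mollenhauer et al. (2025) obtain polynomial terms in upper bounds for KRR with heavy-tailed noise. Here the noise is Gaussian and averaged out. Our polynomial tails come from the inputs, through the principle of one large summand (Nagaev, 1979). The closest work on exponential tails is that of Zhu and Lu (2026). They find large deviations at speed $n^2$ for high-dimensional linear regression with a fixed ridge, where one small eigenvalue cannot spoil the risk. Under a power-law prior, one badly sampled direction can.

**Contributions.** Let the eigenvalues decay with exponent $\alpha$, the target coefficients decay with exponent $\beta$, and the eigenfunctions grow with exponent at most $\tau$. We take the model noise equal to the true noise, and the target in the closed span of the eigenfunctions. We then cover every $\alpha,\beta,\tau$ and noise exponent allowed by JBM.

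- For $\beta<1+\tau$ we find the largest admissible $q$ for all three quantities (Theorems 7–9). For example, with fixed noise, $\alpha=4$, $\tau=0$ and $\beta=3/4$, JBM allow $q<3/128$. The optimal values are $3/4$ for the stochastic complexity and $9/4$ for the two errors.
- For $\beta\ge1+\tau$ we find the logarithm of the worst-case failure probability, up to logarithmic factors. Its exponent has several phase transitions and can differ between the three quantities.
- For stationary kernels on the circle we give examples with no logarithmic gap (Theorem 11). Two of the experiments of JBM share the learning curve $n^{-3/4}$, but fail with probabilities $\exp(-\Theta(n^{3/4}))$ and $\exp(-\Theta(n^{13/16}))$.

## 2 Bayesian learning and deviations from the learning curve

The inputs $x_1,\dots,x_n$ are drawn independently from a distribution $\rho$ on $\Omega$. We observe $f(x_i)$ with independent $\mathcal N(0,\sigma^2)$ noise. The model has prior $\mathcal{GP}(0,k)$ and the same noise variance. Write $K_n$ for the Gram matrix, and $\bar m$, $\bar k$ for the posterior mean and covariance.

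**Definition 1 (Performance measures).** The following quantities are averaged over the noise, so they are functions of the inputs.

- The normalized stochastic complexity is $F=T_1+T_2$, where (JBM, Proposition 3)
$$T_1=\tfrac12\log\det\big(I+\tfrac{K_n}{\sigma^2}\big)-\tfrac12\operatorname{Tr}\Big(I-\big(I+\tfrac{K_n}{\sigma^2}\big)^{-1}\Big),\qquad T_2=\tfrac1{2\sigma^2}f(\mathbf x)^T\big(I+\tfrac{K_n}{\sigma^2}\big)^{-1}f(\mathbf x).$$
- The Bayesian generalization error $G$ is the average of $\int \mathrm{KL}\big(\mathcal N(f(x),\sigma^2)\,\|\,\mathcal N(\bar m(x),\sigma^2+\bar k(x,x))\big)\,d\rho(x)$.
- The excess mean squared error $M$ is the average of $\int(\bar m-f)^2d\rho$.

Let $k(x,x')=\sum_p\lambda_p\phi_p(x)\phi_p(x')$ be the Mercer expansion, and let $f=\sum_{p\ge1}\mu_p\phi_p$. Put
$$\lambda=\sigma^2/n,\quad \Lambda=\operatorname{diag}(\lambda_p),\quad P=\lambda(\Lambda+\lambda)^{-1},\quad Q=I-P,\quad \psi(u)=\log(1+u)-\tfrac u{1+u}.$$
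The population fit is $f_\lambda=\sum_pQ_{pp}\mu_p\phi_p$, and its residual is $g=f-f_\lambda$. The learning curves of JBM (Theorems 7, 9 and 12) are
$$F^*=\underbrace{\tfrac12\sum_p\psi(\lambda_p/\lambda)}_{T_1^*}+\underbrace{\tfrac1{2\lambda}\sum_pP_{pp}\mu_p^2}_{T_2^*},\qquad M^*=\lambda\operatorname{Tr}Q^2+\|g\|_2^2,\qquad G^*=\frac{M^*}{2\sigma^2}.$$

To compare these with $F,G,M$, define the features $\varphi(x)=(\sqrt{\lambda_p}\phi_p(x))_p$ and $z=(\Lambda+\lambda)^{-1/2}\varphi$. With $z_i=z(x_i)$, set
$$Z=\tfrac1n\sum_iz_iz_i^T,\quad W=P+Z,\quad \xi=\tfrac1n\sum_iz_ig(x_i)-\int zg\,d\rho,\quad \ell=\tfrac1nz^TW^{-1}z.$$
Thus $\mathbb EZ=Q$ and $\mathbb EW=I$. Let $\|\cdot\|_n$ be the empirical $L^2$ norm, and let $\hat f=\varphi^T\hat\theta$, where $\hat\theta$ minimizes
$$J(\theta)=\|f-\varphi^T\theta\|_n^2+\lambda\|\theta\|^2.$$

**Proposition 2 (Deviation identities).** We have $\hat f-f_\lambda=z^TW^{-1}\xi$ and
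$$2(T_1-T_1^*)=\log\det W-\operatorname{Tr}P(I-W^{-1}),\tag{1}$$
$$2\lambda T_2=\min J=2\lambda T_2^*+\|g\|_n^2-\|g\|_2^2-\xi^TW^{-1}\xi.\tag{2}$$
For every $\theta$,
$$\hat f-\varphi^T\theta=z^Tu\quad\text{for some $u$ with}\quad u^TWu\le J(\theta).\tag{3}$$
With weights $\omega_M=1$ and $\omega_G=(1+\ell)^{-1}$, define $B_X=\int\omega_X(\hat f-f)^2d\rho$ and $V_X=\lambda\int\omega_X\|Z^{1/2}W^{-1}z\|^2d\rho$. Then
$$M=B_M+V_M,\qquad 2\sigma^2G=B_G+V_G+\sigma^2\int\psi(\ell)\,d\rho.\tag{4}$$

These identities are standard. Appendix A derives them.

## 3 Deviation analysis of GP regression with power-law priors

We use the three assumptions of JBM.

**Assumption 3 (Eigenvalues).** $\lambda_p\asymp p^{-\alpha}$, with $\alpha>1$.

**Assumption 4 (Target).** $|\mu_p|\le Cp^{-\beta}$, with $\beta>1/2$. Moreover, $|\mu_p|\ge cp^{-\beta}$ along a sequence of indices with bounded gaps.

**Assumption 5 (Eigenfunctions).** $\|\phi_p\|_\infty\le Cp^\tau$, with $0\le\tau<(\alpha-1)/2$.

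An *instance* is a triple $(\rho,k,f)$, independent of $n$, that satisfies these assumptions. As in JBM, $\sigma^2\asymp n^t$ with $1-\frac\alpha{1+2\tau}<t<1$. Put
$$\kappa=1+2\tau,\qquad s=2\beta-1,\qquad d=\lambda^{-1/\alpha},\qquad h=n/d^\kappa.$$
Here $d$ is the effective dimension, and $h$ is the expected number of inputs in a set of measure $d^{-\kappa}$. Both are positive powers of $n$:
$$d\asymp n^{e_d},\quad h\asymp n^{e_h},\qquad e_d=\tfrac{1-t}\alpha,\quad e_h=1-\kappa e_d.$$
We also set
$$a=\min\{1,(\alpha-s)_+\},\qquad w=d^{1-a},\qquad R=d^{-\min\{s,\alpha-1\}}=\lambda\, d^{(\alpha-s)_+}w.$$

Splitting sums at $p=d$ gives $T_1^*\asymp\operatorname{Tr}Q\asymp\operatorname{Tr}Q^2\asymp d$. The terms $\|g\|_2^2\le2\lambda T_2^*$ are both of order $d^{-s}$ if $s<\alpha$, and both $O(\lambda\log n)$ otherwise. Hence
$$\lambda F^*\asymp\sigma^2G^*\asymp M^*\asymp R.$$

**Definition 6 (Failure exponent and speed).** A quantity $X\in\{F,G,M\}$ has *failure exponent* $q$ if both statements below hold.

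1. For every instance and every $\varepsilon>0$, we have $\mathbb P(|X/X^*-1|>\varepsilon)\le Cn^{-q}$ for all large $n$.
2. There is an instance, with $k$ continuous on a compact space, such that for every $K>1$ we have $\mathbb P(X/X^*\notin[1/K,K])\ge cn^{-q}$ for all large $n$.

It has *failure speed* $v$ if they hold with the bounds $\exp(-cv/\log n)$ and $\exp(-Cv\log^2n)$, respectively. Constants may depend on the instance and on $\varepsilon$ or $K$.

The upper bound concerns the precise formula, while the lower bound applies even to its order of magnitude. So replacing $1+o(1)$ by $\Theta(1)$ does not improve the confidence.

### 3.1 Deviations of the normalized stochastic complexity

**Theorem 7 (Failure probability of $F$).** If $\beta<1+\tau$, that is $s<\kappa$, then $F$ has failure exponent
$$q_F=\frac{s\,e_h+\kappa(1-a)e_d}{\kappa-s}.$$
Otherwise $F$ has failure speed
$$v_F=\begin{cases}\sqrt{hw},&s=\kappa,\\ h\min\{d,\ w^{(\alpha-\kappa)/a}\},&s>\kappa,\end{cases}$$
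where the minimum is read as $d$ when $a=0$.

*Proof sketch.* The full proof is in Appendix C. It has three steps.

- **Spectral step.** We bound the number of small eigenvalues of $W$ at every scale. Changing $T_1$ by a constant factor then has probability at most $e^{-chd}$.
- **Target step.** By (2), the main source of deviations of $T_2$ is $\|g\|_n^2$. For $s\le\kappa$, the likeliest cause is one input at which $|f|$ is large. For $s>\kappa$, it is a cluster of inputs.
- **Construction step.** Kernels built from localized orthonormal functions realize each of these events.

### 3.2 Deviations of the Bayesian generalization error

For $y\ge1$ define
$$A_M(y)=y^{\alpha/\kappa},\qquad A_G(y)=\min\{y^{\alpha/\kappa},hy\},\qquad \Gamma(y)=\begin{cases}y^{a/(\alpha-\kappa)},&s>\kappa,\\ yA_G(y),&s=\kappa.\end{cases}$$
For $X\in\{G,M\}$ and $s\ge\kappa$, let $y_X\ge1$ be the unique solution of
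$$A_X(y_X)\,\Gamma(y_X)=w.\tag{5}$$
Up to constant factors, $y_X$ is a power of $n$.

**Theorem 8 (Failure probability of $G$).** If $s<\kappa$, then $G$ has failure exponent
$$q_G=\frac{(\kappa+s)e_h+\kappa(1-a)e_d}{\kappa-s}.$$
Otherwise $G$ has failure speed $v_G=hy_G$.

Equation (5) describes two events acting together. With probability roughly $e^{-hy}$, a set of measure $hy/n$ receives no input. At a comparable cost, inputs accumulate where the target is irregular, which multiplies the energy of the fit by $\Gamma(y)$. Extrapolation into the empty set amplifies the resulting error by $A_X(y)$. The learning curve fails when the product exceeds $w$.

### 3.3 Deviations of the excess mean squared error

**Theorem 9 (Failure probability of $M$).** If $s<\kappa$, then $M$ has failure exponent $q_M=q_G$. Otherwise $M$ has failure speed $v_M=hy_M$.

The posterior mean is the KRR estimator with ridge $\lambda$, so Theorem 9 applies to KRR as well. The table below lists the results for fixed noise, $\tau=0$ and $\alpha\ge2$, where $e_h=1-1/\alpha$.

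| Target | $F$ | $G$ and $M$ |
|---|---|---|
| $\frac12<\beta<1$ | $q=e_h\frac{2\beta-1}{2-2\beta}$ | $q=e_h\frac\beta{1-\beta}$ |
| $\beta=1$ | $v=n^{e_h/2}$ | $v=n^{e_h}$ |
| $1<\beta\le\frac\alpha2$ | $v=n^{e_h}$ | $v=n^{e_h}$ |
| $\frac\alpha2<\beta<\frac{\alpha+1}2$ | $v=n^{\min\{1,e_h/a\}}$ | $v=n^{e_h\left(1+\frac{1-a}{\alpha(\alpha-1)+a}\right)}$ |
| $\beta\ge\frac{\alpha+1}2$ | $v=n$ | $v=n^{1-1/\alpha+1/\alpha^2}$ |

**Remark 10.** For $G$ and $M$, JBM require $q<se_h/(4\alpha)$. This bound tends to zero as $\beta\downarrow1/2$, whereas the optimal exponent always exceeds $e_h$. For $t\ge0$ the speeds $v_G$ and $v_M$ agree, but for small noise they can differ. For example, $s\ge\alpha$ gives $v_M=hd^{\kappa/\alpha}$ and $v_G=\max\{hd^{\kappa/\alpha},d\}$. The difference arises because the predictive variance grows on the empty set and limits the logarithmic loss there.

## 4 Examples

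Let $\rho$ be uniform on the circle and let $\sigma^2$ be fixed. Let $k$ be stationary, with Fourier coefficients $\hat k_m\asymp(1+|m|)^{-\alpha}$, so that $\tau=0$. Put $f_\beta(x)=\sum_{m\ge1}m^{-\beta}\cos mx$.

**Theorem 11 (Stationary kernels).** Fix $\varepsilon>0$ and $K>1$. Both $\mathbb P(|X/X^*-1|>\varepsilon)$ and $\mathbb P(X>KX^*)$ have the following orders.

1. For $f=f_\beta$ with $\frac12<\beta<1$, and $X\in\{F,G,M\}$, the order is $\Theta(n^{-q_X})$.
2. For $f=c_0+c_1f_\beta(\cdot-x_0)$ with $c_1\ne0$ and $1<\beta\le\frac\alpha2$, and $X\in\{G,M\}$, it is $\exp(-\Theta(n^{1-1/\alpha}))$.
3. For every $f$ with $|\mu_p|\le Cp^{-\beta}$ for some $\beta>\frac{\alpha+1}2$, and $X\in\{G,M\}$, it is $\exp(-\Theta(n^{1-1/\alpha+1/\alpha^2}))$.

The first-order arc-cosine kernel with biases is such a kernel, with $\alpha=4$ (JBM, Appendix A). Two of the targets used there are $x^2=\pi^2/3+4f_2(x-\pi)$ on $[-\pi,\pi)$, and $\cos2x$. Both have $G^*\asymp n^{-3/4}$. Their failure probabilities are $\exp(-\Theta(n^{3/4}))$ and $\exp(-\Theta(n^{13/16}))$, respectively.

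## 5 Conclusion

Under the assumptions of JBM, polynomial confidence is unavoidable exactly when $\beta<1+\tau$. We found the optimal exponent below this threshold and the optimal exponential speed at and above it. The general speeds are sharp up to logarithmic factors, which remain to be determined. We have not treated mismatched noise levels, or targets with a component in the null space of the kernel.

# Appendix

Throughout, $n$ is large. Constants $c,C>0$ may depend on the instance and on fixed tolerances, but not on $n$ or $y$. The constants implied by $O(\delta)$ and $O(\sqrt\delta)$ do not depend on $\delta$. Integrals are with respect to $\rho$. For operators, $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. All projections are orthogonal.

## A Proof of the deviation identities

*Proof of Proposition 2.* Let $\hat\Lambda=\frac1n\sum_i\varphi(x_i)\varphi(x_i)^T$. It has the same nonzero eigenvalues as $K_n/n$, and
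$$\hat\Lambda+\lambda=(\Lambda+\lambda)^{1/2}W(\Lambda+\lambda)^{1/2}.$$
This gives (1). The Woodbury identity gives $2\lambda T_2=\min J$.

Write $f_\lambda=\varphi^T\theta_\lambda$. Comparing coordinates shows that $\lambda\theta_\lambda=\int\varphi g$ and $2\lambda T_2^*=\|g\|_2^2+\lambda\|\theta_\lambda\|^2$. Therefore
$$J\big(\theta_\lambda+(\Lambda+\lambda)^{-1/2}u\big)=\|g\|_n^2+\lambda\|\theta_\lambda\|^2-2u^T\xi+u^TWu.$$
Minimizing over $u$ gives (2) and the formula for $\hat f$. For $u=(\Lambda+\lambda)^{1/2}(\hat\theta-\theta)$ we have $u^TWu=J(\theta)-J(\hat\theta)$, which gives (3).

Finally, $\bar k(x,x)=\sigma^2\ell(x)$. Over the noise, $\bar m(x)$ has mean $\hat f(x)$ and variance $\lambda\|Z^{1/2}W^{-1}z(x)\|^2$. The formula for the divergence between two Gaussians gives (4). ∎

## B Helper lemmas

We use three known inequalities.

**(I1)** (Tropp, 2012, Theorem 6.1.) Let $Y_i$ be independent, centered, symmetric $N\times N$ matrices with $\|Y_i\|\le b$ and $\|\sum\mathbb EY_i^2\|\le v$. Then $\mathbb P(\|\sum Y_i\|\ge u)\le2N\exp(-u^2/(2v+2bu/3))$.

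**(I2)** Let $Y_1,\dots,Y_n$ be i.i.d. in a separable Banach space, with $\|Y_i\|\le b$ and $n\mathbb E\|Y_1\|^2\le v$. For $S=\sum(Y_i-\mathbb EY_i)$,
$$\mathbb P(\|S\|\ge\mathbb E\|S\|+u)\le\exp\Big(-\frac u{4b}\log\Big(1+\frac{2bu}v\Big)\Big).$$
This is the inequality of Freedman (1975) for the Doob martingale of $\|S\|$. Its increments are bounded by $2b$, and their conditional variances sum to at most $v$ (Yurinskii, 1974).

**(I3)** (Boucheron et al., 2005, Theorem 5.1.) Consider a class of sets of VC dimension at most $V\ge1$, and the empirical measure $\rho_n$ of $n\ge2$ independent points. With probability at least $1-e^{-u}$, every set $S$ in the class satisfies $\rho(S)\le2\rho_n(S)+C(V\log n+u)/n$.

For $\nu\ge\lambda$, define $z_\nu$ and $W_\nu$ like $z$ and $W$, with $\nu$ in place of $\lambda$. Assumptions 3 and 5 give
$$\sup_x\|z_\nu(x)\|^2\le C\nu^{-\kappa/\alpha},\qquad\text{so that}\qquad\|z\|^2/n\le C/h.\tag{6}$$

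The first lemma uses exterior powers to control sums of eigenvalues, an idea that appears in Huang (2018).

**Lemma 12.** Fix $\varepsilon\in(0,1)$. For $\nu\ge\lambda$ and any integer $m\ge1$, with probability at least $1-\exp(-cmn\nu^{\kappa/\alpha})$, every projection $\Pi$ of rank $m$ satisfies $|\operatorname{Tr}\Pi(W_\nu-I)|\le\varepsilon m$. Here $c$ does not depend on $\nu$ or $m$. In particular, $\mathbb P(\|W-I\|>\varepsilon)\le e^{-ch}$.

*Proof.* The coordinates of $z_\nu$ beyond the first $N$ have total squared norm at most $C\lambda^{-1}N^{\kappa-\alpha}$. So for some $N\le n^C$, deleting them changes $W_\nu-I$ by at most $\varepsilon/2$ in norm. Let $Y$ be the truncated matrix, padded with $m$ zero rows and columns.

For a symmetric matrix $A$, let $A^{[m]}$ be its additive compound on the $m$-th exterior power. It is linear in $A$, and its eigenvalues are the sums of $m$ eigenvalues of $A$ with distinct indices. By Ky Fan's principle, it suffices to show $\|Y^{[m]}\|\le\varepsilon m/2$.

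Let $L=C\nu^{-\kappa/\alpha}$. Because $z_\nu z_\nu^T$ has rank one, its compound lies between $0$ and $LI$. The mean of this compound has norm at most $m$. Apply (I1) with $b=L/n$, $v=mL/n$ and dimension $\binom{N+m}m\le(N+1)^m$. The failure probability is at most $2(N+1)^me^{-cmn/L}$. The prefactor is absorbed because $n/L\ge ch\gg\log n$. ∎

**Lemma 13.** Let $1\le y\le d$. With probability at least $1-e^{-chy}$, fewer than $y$ eigenvalues of $W$ lie below $1/2$. On the same event these eigenvalues $b_i$, and the function $\ell$, satisfy
$$\sum_i\log(1/b_i)\le Cy,\qquad\sum_i1/b_i\le Cy^{\alpha/\kappa},\qquad\|\ell\|_\infty\le Cy^{\alpha/\kappa-1}/h.$$

*Proof.* For each $j\ge0$, apply Lemma 12 with $\varepsilon=1/2$, $\nu=2^j\lambda$ and $m=\lceil y2^{-j\kappa/\alpha}\rceil$. The failure probabilities sum to at most
$$\sum_j\exp(-ch\max\{y,2^{j\kappa/\alpha}\})\le e^{-c'hy}.$$
Outside these events, $W_{2^j\lambda}$ has fewer than $y2^{-j\kappa/\alpha}$ eigenvalues below $1/2$. So, as quadratic forms on a subspace of codimension less than $y2^{-j\kappa/\alpha}$,
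$$\hat\Lambda+\lambda\succeq2^{-j}(\hat\Lambda+2^j\lambda)\succeq2^{-j-1}(\Lambda+2^j\lambda).\tag{7}$$
Hence $W$ has fewer than $y2^{-j\kappa/\alpha}$ eigenvalues below $2^{-j-1}$.

Let $j_*$ be the least $j$ with $2^{j\kappa/\alpha}\ge y$. Summing over the ranges $[2^{-j-2},2^{-j-1})$ with $j<j_*$ gives the first two bounds, because $\kappa<\alpha$. At $j=j_*$, inequality (7) holds on the whole space. Inverting it and using (6) gives the third. ∎

**Lemma 14.** For fixed $\delta>0$, $\mathbb P(\|W-I\|_1>\delta d)\le e^{-chd}$.

*Proof.* By (6), $\mathbb E\|W-I\|_{HS}^2\le\frac1n\int\|z\|^4\le Cd/h$. Let $\Pi$ project on the first $m=\lceil d\sqrt h\rceil$ coordinates. Since $W-I=Z-Q$,
$$\mathbb E\|W-I\|_1\le2\sqrt m\,\mathbb E\|W-I\|_{HS}+2\operatorname{Tr}\Pi^\perp Q\le C\sqrt{md/h}+Cd^\alpha m^{1-\alpha}=o(d).$$
Now apply (I2) in the trace class, with $b=C/h$, $v=Cd/h$ and $u=\delta d/2$. ∎

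The next lemma bounds the amplification caused by badly sampled directions.

**Lemma 15.** Let $1\le y\le d$ and $X\in\{G,M\}$. With probability at least $1-e^{-chy}$, every linear map $T$ with $\|T\|\le1$ satisfies
$$\int\omega_X\|TW^{-1/2}z\|^2\le C\big(\|T\|_{HS}^2+A_X(y)\big).\tag{8}$$
Taking $T$ of rank one gives, for all $u$,
$$\int\omega_X(z^Tu)^2\le CA_X(y)\,u^TWu.\tag{9}$$
On the same event,
$$n\int\min\{1,\ell\}\le C(d+A_G(y)),\qquad n\int\min\{1,\ell^2\}\le C(d/h+A_G(y)).\tag{10}$$

*Proof.* For $X=M$, the left side of (8) is at most $\operatorname{Tr}TW^{-1}T^T\le2\|T\|_{HS}^2+\sum_i1/b_i$, and Lemma 13 applies.

For the rest, we will find a projection $\Pi$ such that $\ell_1=\frac1n\|W^{-1/2}\Pi z\|^2$ satisfies
$$\|W^{-1/2}\Pi^\perp\|^2\le6,\qquad n\int\min\{1,\ell_1\}\le CA_G(y).\tag{11}$$
Given (11), we have
$$\omega_G\|TW^{-1/2}z\|^2\le\min\{n,\ 2\|TW^{-1/2}\Pi^\perp z\|^2+2n\ell_1\},\qquad\ell\le12\|z\|^2/n+2\ell_1.$$
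Integrating, with $\int zz^T=Q\preceq I$ and (6), gives (8) and (10).

If $A_G(y)=y^{\alpha/\kappa}$, let $\Pi$ be the spectral projection of $W$ on $(0,1/2)$. Then (11) follows from Lemma 13.

Suppose instead that $A_G(y)=hy$. Let $W'$ be the analogue of $W$ for the first $\lfloor n/2\rfloor$ inputs, with the same $\lambda$. Let $\Pi$ be its spectral projection on $(0,1/2)$. Then $\Pi^\perp\preceq2W'\preceq6W$, which gives the first part of (11). By Lemma 12, we may assume that $\operatorname{rank}\Pi<y$.

The remaining inputs are independent of $\Pi$. Apply (I3) to them, with confidence parameter $hy$, for the sets $\{|z^Tu|>b\}$ with $u\in\operatorname{ran}\Pi$ and $b>0$. These sets are unions of two half-spaces in dimension less than $y$, so their VC dimension is at most $Cy$. Integrating over the threshold and using $\log n\le h$ gives
$$n\int\min\{1,(z^Tu)^2/n\}\le C(u^TZu+hy)\qquad\text{for all }u\in\operatorname{ran}\Pi.$$
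Average this over a centered Gaussian $u$ with covariance $\Pi W^{-1}\Pi$. Since $z^Tu$ has variance $n\ell_1$, we obtain
$$n\int\min\{1,\ell_1\}\le C\big(\|Z^{1/2}\Pi W^{-1/2}\|_{HS}^2+hy\big).$$

Let $\Pi'$ be a projection of rank $\lceil y\rceil$ whose range contains that of $Z^{1/2}\Pi$. Writing $\Pi=I-\Pi^\perp$ and using $Z\preceq W$,
$$\|Z^{1/2}\Pi W^{-1/2}\|_{HS}^2\le2\|\Pi'Z^{1/2}W^{-1/2}\|_{HS}^2+12\operatorname{Tr}\Pi'Z\le2\lceil y\rceil+12\operatorname{Tr}\Pi'W.$$
By Lemma 12 this is at most $Cy$, outside an event of probability $e^{-chy}$. This proves (11). ∎

**Lemma 16 (Noise terms).** Fix $\delta\in(0,1)$.

1. With probability at least $1-e^{-chd}$, $|T_1-T_1^*|=O(\delta)d$.
2. Let $X\in\{G,M\}$, $y\ge1$ and $A_X(y)\log n\le\delta d$. With probability at least $1-e^{-chy}$, $|V_X-\lambda\operatorname{Tr}Q^2|=O(\sqrt\delta)\lambda d$. For $X=G$, also $\sigma^2\int\psi(\ell)=O(\delta)\lambda d$.

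If $t\ge0$, the factor $\log n$ in part 2 may be omitted.

*Proof.* For part 1, evaluate (1) in an eigenbasis of $W$. Since $0\preceq P\preceq W$, the trace term is at most $\|W-I\|_1$ in absolute value. Also $|\log\det W|\le2\|W-I\|_1+\sum_i\log(1/b_i)$. Apply Lemma 14, and Lemma 13 with $y=\delta d$.

For part 2, note that $y\le A_X(y)\le\delta d$, and work on the events of Lemmas 13–15. Let $\Pi$ be the spectral projection of $W$ on $(0,1/2)$. As $Z\preceq W$,
$$\|Z^{1/2}(W^{-1}-I)z\|^2\le z^T(W-I)^2W^{-1}z\le z^T|W-I|z+\|\Pi W^{-1/2}z\|^2.$$
By (8), the integral of this against $\omega_X$ is $O(\delta)d$. Next, $Z=Q+(W-I)$ gives
$$\Big|\int\omega_X\|Z^{1/2}z\|^2-\operatorname{Tr}Q^2\Big|\le\|W-I\|_1+\int(1-\omega_X)\|z\|^2.$$
The last integral vanishes for $X=M$. For $X=G$ it is at most $Cd/h$, by (6) and (10). The triangle inequality in $L^2(\omega_X\rho)$ now gives the claim on $V_X$.

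Finally, $\psi(\ell)\le C\min\{1,\ell^2\}\log(2+\ell)$ and $\ell\le C/\sigma^2$. The logarithm is $O(\log n)$, and it is $O(1)$ if $t\ge0$. Apply (10). ∎

For the target terms, put $\Delta=\big|\|g\|_n^2-\|g\|_2^2\big|$. When $s<\alpha$, define
$$H_0=d^{(\kappa-s)/2},\qquad H_F=\sqrt{nR}=H_0\sqrt{hw},\qquad H_G=H_M=\sqrt{nhR}=H_0h\sqrt w.$$
For $s<\kappa$ let $r=2\kappa/(\kappa-s)>2$. Since $H_0^r=d^\kappa$,
$$nH_X^{-r}\asymp n^{-q_X}\qquad\text{for }X\in\{F,G,M\}.\tag{12}$$

**Lemma 17 (Target terms).** Fix $\delta>0$.

1. If $s<\kappa$, then $\mathbb P(\Delta>\delta R)\le Cn^{-q_F}$ and $\mathbb P(\|\xi\|^2>\delta R)\le Cn^{-q_M}$.
2. If $s=\kappa$, then $\mathbb P(\Delta>\delta R)\le e^{-cH_F}$. If also $s\le\alpha-1$, then $\mathbb P(\|\xi\|^2>\delta R)\le e^{-ch/\log n}$.
3. If $\kappa<s\le\alpha-1$, both probabilities are at most $e^{-ch}$.

*Proof.* The $p$-th term in the expansion of $g$ has sup norm at most $Cp^{(\kappa-s)/2-1}\min\{1,(p/d)^\alpha\}$. The terms beyond $m$ have total squared $L^2$ norm at most $Cm^{-s}$. For large $u$, choose $m$ so that the bound on the first $m$ terms is about $u/2$, and apply Chebyshev's inequality to the rest. This gives
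$$\rho(|g|>u)\le Cu^{-r}\quad(s<\kappa),\qquad\rho(|g|>u)\le Ce^{-cu}\quad(s=\kappa).\tag{13}$$
In case 3, summing all terms gives $\|g\|_\infty\le CH_0$.

For a level $U$, write $g=\bar g+\tilde g$ with $\bar g=g\mathbf 1\{|g|\le U\}$. Define $\bar\xi$ and $\bar\Delta$ from $\bar g$, and let $Y=\sum_i|\tilde g(x_i)|$. By (6) and Bessel's inequality,
$$\|\xi\|\le\|\bar\xi\|+CY/\sqrt{nh}+\|\tilde g\|_2,\qquad\Delta\le\bar\Delta+Y^2/n+\|\tilde g\|_2^2.\tag{14}$$
Apply (I2) to $\bar\xi$ with $b=CU/\sqrt{nh}$ and $v=CR/h$. Since $\mathbb E\|\bar\xi\|\le\sqrt v=o(\sqrt R)$,
$$\mathbb P(\|\bar\xi\|^2>\delta R/9)\le\exp\Big(-c\frac{H_M}U\log\Big(1+\frac{chU}{H_M}\Big)\Big).\tag{15}$$
If $\|\bar g\|_4^4\le\gamma_nnR^2$ with $\gamma_n\to0$, then (I2) with $b=U^2/n$ and $v=\gamma_nR^2$ gives
$$\mathbb P(\bar\Delta>\delta R/3)\le\exp\Big(-c\frac{H_F^2}{U^2}\log\Big(1+\frac{cU^2}{\gamma_nH_F^2}\Big)\Big).\tag{16}$$
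The constants in (15) and (16) do not depend on $U$. When $U=o(H_F)$, we may take $\gamma_n=CU^2/H_F^2$.

*Case 3.* Take $U=CH_0$. Then $\tilde g=0$, and (15) and (16) give the claim.

*Case 2.* Take $U=C_1\log n$ with $C_1$ large. By (13), $\|\tilde g\|_2^2=o(R)$ and $\int e^{c|\tilde g|}\le1+1/n$. Hence $\mathbb P(Y>u)\le e^{1-cu}$. Use this with $u$ a small multiple of $H_F$ for $\Delta$, and of $H_M$ for $\xi$. Then combine (14)–(16).

*Case 1.* Take $U=\eta H_F$ for $\Delta$ and $U=\eta H_M$ for $\xi$, with $\eta\in(0,1)$ fixed. By (13), for every $u>0$,
$$\int g^2\mathbf 1\{|g|>u\}\le Cu^{2-r}=Cd^{-s}(u/H_0)^{2-r}.$$
Thus $\|\tilde g\|_2^2=o(R)$. Splitting $\int\bar g^4$ at $|g|=h^{1/4}H_0$ shows that (16) holds with $\gamma_n=C(h^{-1/2}+h^{-(r-2)/4})$. So (15) and (16) are smaller than any prescribed power of $1/n$ once $\eta$ is small enough. Finally, $\mathbb P(Y\ne0)\le CnU^{-r}$, and (12) applies. ∎

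## C Proofs of the main results

### C.1 Upper bounds in Theorems 7–9

We take $\delta$ small in terms of $\varepsilon$. Lemma 16(1) handles $T_1$ in every case, because $v_F\le hd$ whenever $s\ge\kappa$.

**Case 1: $s<\kappa$ or $s\le\alpha-1$.** Outside an event of probability $e^{-ch}$, we have $\|W-I\|\le1/2$, and Lemma 16(2) holds with $y=1$. Then $\ell\le C/h$, so $B_G=(1+o(1))B_M$. By Proposition 2,
$$\big|\sqrt{B_M}-\|g\|_2\big|\le2\|\xi\|,\qquad2\lambda|T_2-T_2^*|\le\Delta+2\|\xi\|^2.$$
Lemma 17 now gives the claims. For $s<\kappa$ we use $q_F\le q_M$. For $\kappa\le s\le\alpha-1$ we use $w=y_G=y_M=1$.

**Case 2: $s\ge\kappa$ and $s>\alpha-1$.** Now $R=\lambda d$, while $\lambda T_2^*$ and $\|g\|_2^2$ are $o(R)$. So the target terms need only be bounded from above.

For $X\in\{G,M\}$ take $y=\delta y_X/\log n$. This grows polynomially, because $a<1$. As $A_X(y)/y$ and $\Gamma(y)$ are nondecreasing, (5) gives
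$$A_X(y)\,\Gamma(y)\,d^a\log n\le\delta d.\tag{17}$$
In particular Lemma 16(2) applies. It remains to show that $B_X=O(\delta)R$ with probability at least $1-e^{-chy}$, and to bound $T_2$.

We use the following consequence of (I2). If $\|e\|_\infty\le U$ and $\|e\|_2^2\le CU^2hy/n$, then
$$\|e\|_n^2\le C'U^2hy/n\quad\text{with probability at least }1-e^{-chy}.\tag{18}$$

*Suppose $s>\kappa$.* Let $m=\lceil dy^{1/(\alpha-\kappa)}\rceil$. Write $f=\varphi^T\theta+e$, where $e$ collects the terms beyond $m$. Then $\|e\|_\infty^2\le Cm^{\kappa-s}$ and $\|e\|_2^2\le Cm^{-s}=o(R)$. By (18), $\|e\|_n^2\le C\lambda m^{\alpha-s}$. Also $\|\theta\|^2\le C\sum_{p\le m}p^{\alpha-s-1}$. Hence
$$J(\theta)\le C\lambda d^a\Gamma(y),\quad\text{with an extra factor $\log n$ only if $s=\alpha$}.\tag{19}$$
By (3), (9) and (17),
$$B_X\le2\|e\|_2^2+CA_X(y)J(\theta)=O(\delta)R.$$
For $F$, use (19) with $y=\delta v_F/h$, together with $T_2\le J(\theta)/(2\lambda)$. This gives $T_2=O(\log n)$ if $a=0$. If $a>0$, it gives $T_2\le C\delta^{a/(\alpha-\kappa)}d$, with $C$ independent of $\delta$.

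*Suppose $s=\kappa$.* For $F$, identity (2) gives $2\lambda T_2\le2\lambda T_2^*+\Delta$. Lemma 17(2) applies, since $H_F=v_F$.

For $G$ and $M$, use the splitting $g=\bar g+\tilde g$ at $U=C_1\log n$ from the proof of Lemma 17. With probability at least $1-e^{-chy}$, we have $Y\le hy$ and, by (18), $\|\bar g\|_n^2\le Cd^{-\kappa}y\log^2n$. The fit is linear in the target, so we treat $f_\lambda+\bar g$ and $\tilde g$ separately.

Apply (3) to the target $f_\lambda+\bar g$, with $\theta=\theta_\lambda$. Its fit is $f_\lambda+z^Tu_1$, where
$$u_1^TWu_1\le\|\bar g\|_n^2+\lambda\|\theta_\lambda\|^2\le Cd^{-\kappa}y\log^2n\le Cd^{-\kappa}\Gamma(y).$$
The fit of $\tilde g$ is $z^Tu_2$, where $u_2=\frac1nW^{-1}\sum_iz_i\tilde g(x_i)$. Since $W\succeq z_iz_i^T/n$, we have $\ell(x_i)\le1$. Together with Lemma 13, this gives $\ell(x_i)\le CA_G(y)/(hy)$. Therefore
$$u_2^TWu_2\le\frac{Y^2}n\max_i\ell(x_i)\le Cd^{-\kappa}\Gamma(y).$$
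Here $d^{-\kappa}=\lambda d^a$. So (9) and (17) give $B_X\le C\|g\|_2^2+C\lambda d^aA_X(y)\Gamma(y)=O(\delta)R$. ∎

### C.2 Lower bounds in Theorems 7–9

**The base instance.** Let $\Omega$ consist of the Cantor space $\{0,1\}^{\mathbb N}$, with uniform mass $1/4$, and a point $*$ that carries the remaining mass. For $j\ge0$, take the first $2^j$ cylinders of length $\lceil\kappa j\rceil$ in lexicographic order. Their normalized Haar functions $\chi_{j,1},\dots,\chi_{j,2^j}$ form *level* $j$. All these functions are orthonormal. Within level $j$ they have disjoint supports and sup norm of order $2^{j\kappa/2}$.

Give level $j$ the eigenvalue $2^{-j\alpha}$. Obtain $\phi_p$, for $2^j\le p<2^{j+1}$, by applying a normalized Hadamard matrix to the level. This kind of flattening is classical (see Olevskii, 1975). Then $\|\phi_p\|_\infty\le C2^{j(\kappa-1)/2}\le Cp^\tau$. The Mercer series converges uniformly, so $k$ is continuous. The target $f=\sum_j2^{-js/2}\chi_{j,1}$ has $|\mu_p|=2^{-j\beta}$ on level $j$. Thus Assumptions 3–5 hold.

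**One large value ($s<\kappa$).**

**Lemma 18.** Let $s<\kappa$ and $X\in\{F,G,M\}$. Suppose that an instance has the following property for some $c_0>0$. For each fixed $L$ there are sets $E_n$, with $\rho(E_n)\asymp H_X^{-r}$, on which $|f|\ge LH_X$ and $z^TQz\ge c_0d^\kappa$. Then $\mathbb P(X>KX^*)\ge cn^{-q_X}$ for each fixed $K$.

*Proof.* Summing the expansion gives $\|f_\lambda\|_\infty\le CH_0=o(H_X)$. So $|g|\ge LH_X/2$ on $E_n$.

The vector $\xi^{(i)}=\xi-z_ig(x_i)/n$ is independent of $x_i$, and $\mathbb E\|\xi^{(i)}\|^2=o(R)$. Consider the event that $x_i$ is the only input in $E_n$ and that $\|\xi^{(i)}\|^2\le R$. These $n$ events are disjoint. Each has probability $(1-o(1))\rho(E_n)$, because $n\rho(E_n)\to0$. By (12) and Lemma 12, with probability at least $cn^{-q_X}$ one of them occurs and $\|W-I\|\le\varepsilon$.

Choose $\varepsilon\le1/2$ so small that $\|Q^{1/2}W^{-1}z_i\|\ge\frac12\sqrt{c_0d^\kappa}$ on this event. This is possible by (6). Proposition 2 then gives, with constants independent of $L$,
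$$\sqrt{B_M}\ge\frac{c|g(x_i)|}{\sqrt{nh}}-C\sqrt R,\qquad2\lambda T_2\ge\|g\|_n^2-2\|\xi\|^2\ge\Big(1-\frac Ch\Big)\frac{g(x_i)^2}n-4R.$$
Also $B_G=(1+o(1))B_M$. Taking $L$ large proves the lemma. ∎

We check the hypothesis for the base instance. Let $I_m=\operatorname{supp}\chi_{m,1}$ and $u_m=2^{m(\kappa-s)/2}$, so that $\rho(I_m)\asymp u_m^{-r}$. Testing $f$ against $\chi_{m,1}$ gives $\int_{I_m}|f|\ge cu_m\rho(I_m)$. Bounding the levels below $m$ uniformly and the others in $L^2$ gives $\int_{I_m}f^2\le Cu_m^2\rho(I_m)$. By the Paley–Zygmund inequality, $|f|\ge cu_m$ on a fixed proportion of $I_m$.

Let $E_n$ be this subset, for the least $m$ with $cu_m\ge LH_X$. If $2^j\asymp d$, then $I_m\subset I_j$, because $H_X\gg H_0$. So $z^TQz\ge c\chi_{j,1}^2\ge c_0d^\kappa$ on $E_n$. This proves all three lower bounds for $s<\kappa$.

**Missing levels ($X=F$, $s>\kappa$ and $v_F=hd$).** In this case $s>\alpha-1$. Use the base instance, and choose $2^j\asymp\eta d$ with $\eta$ small and fixed. The supports of the levels $j,j+1,\dots$ are initial segments in lexicographic order. Their union has measure at most $\frac142^{-j(\kappa-1)}$. All inputs avoid it with probability at least $e^{-Chd}$.

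Condition on this event. Then $\hat\Lambda$ is supported on the coordinates $p<2^j$, and $\mathbb E\hat\Lambda_{pp}\le2\lambda_p$. By the inequalities of Hadamard and Jensen,
$$\mathbb ET_1\le\sum_{p<2^j}\log(1+2\lambda_p/\lambda)\le C\eta\log(1/\eta)\,d,$$
with $C$ independent of $\eta$. On the sample, $f$ agrees with its expansion over $p<2^j$. So (2) gives $T_2\le\sum_{p<2^j}\mu_p^2/\lambda_p=o(d)$. For small $\eta$, Markov's inequality gives $F<F^*/K$ with conditional probability at least $1/2$.

**A cluster and a hole (all remaining cases).** Here $s\ge\kappa$. Fix $X$ and put $y=(v_X/h)\log n$. Choose integers $N,l,l'$ as follows:
$$\begin{array}{llll}s>\kappa:&N=\lceil hy\rceil,&2^l\asymp dy^{1/(\alpha-\kappa)},&l'=l;\\ s=\kappa:&N=1,&l=\lceil hy\rceil,&l'=2l.\end{array}$$
For $X\in\{G,M\}$, also choose $j$ with $2^j\asymp dy^{-1/\kappa}$. By (5), $y_X\le\max\{d^{\kappa/\alpha},d/h\}$. So $2^j$ grows polynomially in $n$, and $j<l$. In all the cases considered here, $hy=o(n)$.

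We attach a finite *block* to $\Omega$. It contains nested sets $S_l\supset\dots\supset S_{l'+1}=\{x_{\rm c}\}$, with $\rho(S_m)=2^{-\kappa m}$. For $l\le m\le l'$, assign to level $m$ the normalized function
$$\zeta_m\propto\mathbf 1_{S_{m+1}}-2^{-\kappa}\mathbf 1_{S_m}.$$
For $X\in\{G,M\}$, the block has one more point $x_{\rm h}$, of mass $2^{-\kappa j}$. In that case, assign to level $j$ the normalized function
$$\pi\propto\mathbf 1_{\{x_{\rm h}\}}+\vartheta\mathbf 1_{S_l},\qquad\vartheta^2=\min\{1,\ 2^{j(\alpha-\kappa)}\sigma^2/N\}.$$
These functions are orthonormal. A function of level $m$ has sup norm at most $C2^{m\kappa/2}$, and $\zeta_m(x_{\rm c})\asymp2^{m\kappa/2}$.

Attach one such block for each $n=2^i$ with $i\ge i_0$. Up to logarithmic terms, $j$ grows linearly in $i$. The same holds for $l$ when $s>\kappa$, while $l$ grows geometrically when $s=\kappa$. So each level receives at most a bounded number $N_0$ of new functions. Each new function replaces a Haar function other than $\chi_{m,1}$, before the Hadamard matrix is applied. Supports within a level remain disjoint.

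For large $i_0$ the blocks have total mass at most $1/4$, which we take from $*$. Letting the blocks converge to $*$ keeps $\Omega$ compact and $k$ continuous. For every $\zeta_m$, add $\frac1{2N_0}2^{-ms/2}\zeta_m$ to the target. On level $m$, the coefficients then satisfy $\frac12\le2^{m\beta}|\mu_p|\le\frac32$. We have built one instance, independent of $n$.

For $2^i\le n<2^{i+1}$ we use block $i$. The quantities $d,h,y,\sigma^2$ vary only by bounded factors over this range. Let $\mathcal A$ be the event that the first $N$ inputs equal $x_{\rm c}$ and that no other input lies in the block. The block has mass $O(hy/n)$, so
$$\mathbb P(\mathcal A)\ge2^{-\kappa(l'+1)N}(1-Chy/n)^n\ge\exp(-Cv_X\log^2n).$$
We show that $X/X^*\to\infty$ on $\mathcal A$.

The kernel vanishes between the block and its complement, so the regression on the block decouples from the rest. Using $\sigma^2=hd^{\kappa-\alpha}$, our choices give $k(x_{\rm c},x_{\rm c})\le C\sigma^2/N$. They also give
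$$\mathcal S:=\frac{Nf(x_{\rm c})^2}{\sigma^2}\asymp\begin{cases}(dy^{1/(\alpha-\kappa)})^{\alpha-s},&s>\kappa,\\ d^{\alpha-s}hy^2,&s=\kappa.\end{cases}\tag{20}$$

*For $F$.* The block contributes to $T_2$ the amount
$$\frac{f(x_{\rm c})^2}{2\,(k(x_{\rm c},x_{\rm c})+\sigma^2/N)}\ge c\mathcal S.$$
By (20) and the definition of $v_F$, we have $\mathcal S\ge cd^{\alpha-s}w(\log n)^c$. Since $F^*\asymp d^{\alpha-s}w$, it follows that $F/F^*\to\infty$.

*For $G$ and $M$.* Let $\gamma=k(x_{\rm h},x_{\rm h})$. We have
$$\gamma\asymp\frac{\sigma^2y^{\alpha/\kappa}}{hy},\qquad\rho(\{x_{\rm h}\})\asymp\frac{hy}n,\qquad\ell(x_{\rm h})\le\frac\gamma{\sigma^2}.$$
Therefore
$$\rho(\{x_{\rm h}\})\,\omega_X(x_{\rm h})\,\gamma\ge c\lambda A_X(y).\tag{21}$$
The value $\bar m(x_{\rm h})$ is the average of the $N$ responses at $x_{\rm c}$, multiplied by $\vartheta\gamma/(k(x_{\rm c},x_{\rm c})+\sigma^2/N)$. Averaging over the noise and using (20),
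$$\mathbb E\,\bar m(x_{\rm h})^2\asymp\gamma\min\{1,N\gamma/\sigma^2\}(1+\mathcal S)\ge c\gamma\,d^{(\alpha-s)_+}\Gamma(y).$$
Here the minimum equals $1$ if $s>\kappa$, and is of order $A_G(y)/(hy)$ if $s=\kappa$. Since $f(x_{\rm h})=0$, equations (21) and (5) show that the point $x_{\rm h}$ alone contributes
$$B_X+V_X\ge c\lambda d^{(\alpha-s)_+}A_X(y)\Gamma(y)\ge c\lambda d^{(\alpha-s)_+}w\log n=cR\log n.$$
By (4), $X/X^*\to\infty$. This completes the proofs of Theorems 7–9. ∎

### C.3 Proof of Theorem 11

It suffices to bound $\mathbb P(|X/X^*-1|>\varepsilon)$ from above for every $\varepsilon$, and $\mathbb P(X>KX^*)$ from below for every $K$. Here $\kappa=1$, $d\asymp n^{1/\alpha}$ and $h\asymp n^{1-1/\alpha}$. Since $\ell\le C$, identity (4) gives $G\ge cM$.

*Part 1.* The upper bounds are in Theorems 7–9. As $x\to0$, $f_\beta(x)\sim c|x|^{\beta-1}$ (Zygmund, 1959, Chapter V, §2). Also $r=1/(1-\beta)$, and $z^TQz=\operatorname{Tr}Q^2\asymp d$ everywhere. Lemma 18 applies, with $E_n$ an arc around $0$.

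For the other two parts, fix a nonzero, even, smooth, compactly supported function $b$ with nonnegative Fourier transform. The self-convolution of an even bump is such a function. For large $D$, put $u(x)=b(Dx)$ on $[-\pi,\pi)$. Its Fourier coefficients are $\hat u_m=\hat b(m/D)/(2\pi D)\ge0$, and its support has measure $O(1/D)$.

*Part 2.* The upper bound $e^{-ch}$ is Case 1 of Section C.1, with Lemma 17(3).

For the lower bound, rotate so that $x_0=0$, and let $D=\eta d$. With probability at least $e^{-Ch}$, no input lies in the support of $u$. Let $\tilde u$ have Fourier coefficients $\hat u_m/\hat k_m$. Then $\langle\tilde u,k(\cdot,x_i)\rangle_{L^2}=u(x_i)=0$ for all $i$, so $\tilde u$ is orthogonal to $\hat f$. Hence, with constants independent of $\eta$,
$$\sqrt M\ge\frac{|\langle f,\tilde u\rangle|}{\|\tilde u\|_2}\ge\frac{cD^{\alpha-\beta}}{CD^{\alpha-1/2}}\ge c\,\eta^{-s/2}\sqrt R.$$
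Take $\eta$ small.

*Part 3.* For the upper bound, Case 2 of Section C.1 uses only the upper bound in Assumption 4. Since $t=0$ and $s>\alpha$, neither Lemma 16 nor (19) needs a logarithm. We may therefore take $y=\delta d^{1/\alpha}$, which gives the bound $\exp(-chd^{1/\alpha})$.

For the lower bound, let $D=\eta d^{1-1/\alpha}$, and normalize $u$ so that $\|u\|_2=1$. Its norm in the reproducing kernel Hilbert space $\mathcal H$ satisfies $\|u\|_{\mathcal H}^2\asymp D^\alpha$. Let $m=\lceil8\sigma^2\|u\|_{\mathcal H}^2\rceil$, which is $o(n)$. Apply Lemma 12 to the first $m$ inputs, with ridge $\sigma^2/m$. With probability at least $1/2$, every $e\in\mathcal H$ satisfies
$$\tfrac m2\|e\|_2^2\le\sum_{i\le m}e(x_i)^2+\sigma^2\|e\|_{\mathcal H}^2\le\tfrac32\big(m\|e\|_2^2+\sigma^2\|e\|_{\mathcal H}^2\big).\tag{22}$$
Require also that the other inputs avoid the support of $u$. The combined event has probability at least $\frac12(1-C/D)^n\ge\exp(-Chd^{1/\alpha})$.

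Let $S:\mathbb R^n\to L^2(\rho)$ map the responses to the posterior mean, and put $e=Su(\mathbf x)-u$. Applying (3) to the target $u$ gives
$$\sum_{i\le n}e(x_i)^2+\sigma^2\|e\|_{\mathcal H}^2\le\sigma^2\|u\|_{\mathcal H}^2\le m/8.$$
By (22), $\|e\|_2\le1/2$ and $\|u(\mathbf x)\|^2\le2m$. Therefore, with $c$ independent of $\eta$,
$$M\ge V_M=\sigma^2\|S\|_{HS}^2\ge\sigma^2\frac{\|Su(\mathbf x)\|_2^2}{\|u(\mathbf x)\|^2}\ge\frac{\sigma^2}{8m}\ge c\,\eta^{-\alpha}R.$$
Take $\eta$ small, and note that $hd^{1/\alpha}\asymp n^{1-1/\alpha+1/\alpha^2}$. ∎
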